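# Convex Calibrated Surrogates for Classification on Minor-Free Label Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification problems whose labels are the nodes of a weighted graph, with errors measured by shortest-path distance. We determine the graph classes on which convex surrogates can have guarantees that do not deteriorate with the number of labels $n$: they are exactly the classes that exclude a minor. For every such class, least squares regression onto a suitable label code is calibrated, with a polynomial excess risk transform that depends on neither $n$ nor the edge lengths. The same trained model also predicts subsets of labels consistently. If a risk of $1+\epsilon$ times the Bayes risk is acceptable, then $O(\log n)$ outputs suffice and the transform is linear. Behind these results is a new embedding theorem: every minor-free metric is, to within a factor $1\pm\epsilon$, the difference of two squared Euclidean distances in dimension $O(\log n)$, each at most a constant multiple of the metric.

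## 1. Introduction

The labels of a large classification problem are often related by a graph that is not a tree. A concept in an ontology may have several parents, and in geolocation the labels are places joined by roads. The natural cost of a mistake is then the distance in the graph between the predicted and the true label.

The case of trees has received much attention (Cai & Hofmann, 2004; Dekel et al., 2004; Silla Jr. & Freitas, 2011). Ramaswamy et al. (2015) found the Bayes optimal classifier for the tree-distance loss and gave a convex surrogate with a linear excess risk transform. They asked for extensions to graphs and to the prediction of subsets of labels. Max-margin surrogates are also consistent on trees under a suitable decoding, but fail for most other metrics (Nowak-Vila et al., 2022; Fei & Luo, 2026).

Every finite loss has a calibrated least squares surrogate (Ramaswamy et al., 2013; Ciliberto et al., 2016; Osokin et al., 2017). Its dimension is governed by the rank of the loss matrix, and its constants by the norms in a factorization of that matrix. Both can grow with the number of labels. The real question for graphs is therefore when their structure prevents this growth. Our contributions are as follows.

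- We show that a minor-free metric is, up to a factor $1\pm\epsilon$, a difference of two squared Euclidean distances in dimension $O(\log n)$, with bounded cancellation (Theorem 1).
- We construct a calibrated least squares surrogate whose excess risk transform depends only on the excluded minor (Theorem 4). It also serves for predicting subsets (Theorem 5).
- We give an algorithm that solves $O(\log n)$ scalar regression problems and approaches $1+\epsilon$ times the Bayes risk (Theorem 6).
- We prove a converse. On a class that excludes no minor, no normalized convex surrogate has a size-independent guarantee, even up to a constant factor (Theorem 8).

The closest embedding results that we know lose a constant factor. The square root of a minor-free metric embeds in Hilbert space with constant distortion (Lee et al., 2005). The metric itself embeds with constant distortion in low-dimensional $\ell_\infty$ (Krauthgamer et al., 2005; Filtser, 2024). Recent preprints give constant-distortion $L_1$ embeddings for planar and bounded-treewidth graphs (OpenAI, 2026a;b). Constant distortion does not yield consistency, and Hilbert or $L_1$ embeddings cannot reach distortion $1+\epsilon$ (Example 1).

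Tree covers (Chang et al., 2024) do reach distortion $1+\epsilon$, and Esperet et al. (2022) sketch small distances exactly using weak coloring numbers. These methods express a distance as a minimum of many terms, and a minimum does not commute with expectation over the label. Expanding it directly into an inner product gives constants exponential in the number of terms. Our two main steps are a linearization of this minimum at polynomial cost, and a way of combining all distance scales with small relative error.

## 2. Preliminaries

Let $\mathcal X$ be the instance space and $[n]$, $n\ge2$, the label set. Let $G=([n],E)$ be a connected graph with positive edge lengths. The *graph-distance loss* $\ell(y,z)$ is the length of a shortest path between $y$ and $z$. For a distribution $D$ on $\mathcal X\times[n]$, the Bayes risk and the regret of a classifier $g$ are

$$L_D^*=\inf_{g'}\mathbf E[\ell(Y,g'(X))],\qquad \mathbf R_D^\ell[g]=\mathbf E[\ell(Y,g(X))]-L_D^*.$$

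For a surrogate $\psi:[n]\times\mathbb R^d\to\mathbb R_+$, the regret $\mathbf R_D^\psi[\mathbf f]$ of $\mathbf f:\mathcal X\to\mathbb R^d$ is defined in the same way. A *predictor* is a map $\Upsilon:\mathbb R^d\to[n]$. An *excess risk transform* is a bound

$$\mathbf R_D^\ell[\Upsilon\circ\mathbf f]\le\xi\big(\mathbf R_D^\psi[\mathbf f]\big)\quad\text{for all }D,\mathbf f,\tag{1}$$

where $\xi(0)=0$ and $\xi$ is continuous at $0$. It implies that $(\psi,\Upsilon)$ is calibrated, so any algorithm consistent for $\psi$ becomes consistent for $\ell$.

Rescaling $\psi$ rescales $\xi$, so comparisons across graphs need a normalization. A *label code* is a map $\phi:[n]\to\mathbb R^d$ such that

$$\|\phi(y)-\phi(z)\|^2\le\ell(y,z)\quad\text{for all }y,z.\tag{2}$$

Its surrogate is $\psi^\phi(y,\mathbf u)=\|\mathbf u-\phi(y)\|^2$. By (2), the Bayes risk of $\psi^\phi$ is at most $L_D^*$. Thus the total noise variance of the regression problem is at most the Bayes risk of the classification problem.

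### 2.1. Conventions and Notations

The graph $G$ has a *$K_h$ minor* if it contains $h$ disjoint connected sets of nodes, every two of which are joined by an edge. Trees are $K_3$-minor-free, planar graphs are $K_5$-minor-free, and graphs of treewidth $t$ are $K_{t+2}$-minor-free.

Fix $h\ge3$. We write $\mathrm{poly}(x)$ for a quantity bounded by $Cx^c$, where **$C$ and $c$ depend only on $h$, and $c=O(h^2)$**. Unmarked norms are Euclidean.

Let $\Delta_n$ be the probability simplex. For $\mathbf p\in\Delta_n$ and nonempty $S\subseteq[n]$, put

$$L_{\mathbf p}(z)=\sum_yp_y\,\ell(y,z),\qquad \mu(\mathbf p)=\sum_yp_y\,\phi(y),\qquad \ell(y,S)=\min_{s\in S}\ell(y,s).$$

For $\mathbf u=(\mathbf u^+,\mathbf u^-)\in\mathbb R^d\times\mathbb R^d$, put $Q(\mathbf u)=\|\mathbf u^+\|^2-\|\mathbf u^-\|^2$.

## 3. Near-Optimal Classifiers for the Graph-Distance Loss

We first describe how little one must know about the conditional label distribution in order to predict almost optimally.

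**Theorem 1.** *Let $G$ be $K_h$-minor-free and $\epsilon\in(0,1]$. There are $\Theta=\mathrm{poly}(1/\epsilon)$, $d\le\mathrm{poly}(1/\epsilon)\log n$ and $F:[n]\to\mathbb R^d\times\mathbb R^d$ such that for all $y,z$:*

*(a) $|Q(F(y)-F(z))-\ell(y,z)|\le\epsilon\,\ell(y,z)$;*

*(b) $\|F(y)-F(z)\|^2\le\Theta\,\ell(y,z)$.*

Every finite metric is exactly a difference of two squared Euclidean distances in dimension $n$. The substance of the theorem is (b), which bounds the cancellation between them. The logarithmic dimension then follows by projecting each part separately, as in Deng et al. (2025). In particular, the distance matrix is entrywise within $1\pm\epsilon$ of a matrix of rank $\mathrm{poly}(1/\epsilon)\log n$.

Let $\bar F=\sum_yp_yF(y)$. The quantities $\sum_yp_yQ(F(y)-F(z))$ and $Q(\bar F-F(z))$ differ by a term independent of $z$. So for $\epsilon<1$, the label nearest to $\bar F$ in the sense of $Q$ has at most $\frac{1+\epsilon}{1-\epsilon}$ times the optimal risk.

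**Example 1.** In a rooted tree with edge lengths $w_e$, let $F^+(y)$ have entry $\sqrt{w_e}$ for each edge between $y$ and the root, and let $F^-=0$. Then (a) holds with $\epsilon=0$. The label nearest to $\bar F$ lies below every edge whose subtree has probability above $\frac12$, and below no edge whose subtree has probability under $\frac12$. This is the rule of Ramaswamy et al. (2015).

The negative part is already needed for $K_{2,3}$ with unit edges. Squared Euclidean distances $M$ satisfy $\sum_{y<z}v_yv_zM(y,z)\le0$ whenever $\sum_y v_y=0$. Taking $v=(3,3,-2,-2,-2)$ shows that $\ell\le M\le\kappa\ell$ forces $\kappa\ge7/6$.

## 4. Weak Reachability in Minor-Free Graphs

In a tree, a shortest path passes through a common ancestor of its ends. The following notion replaces ancestors in a graph.

Let $\mathcal P$ be a partition of $[n]$ with a total order $\preceq$ on its parts. Let $W_r(y)$ be the set of parts $U$ such that some walk of length at most $r$ from $y$ to $U$ visits only parts $\succeq U$. For a part $U$, let $W_r(U)=\bigcup_{y\in U}W_r(y)$.

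**Theorem 2** (Bourneuf & Pilipczuk, 2025, Theorem 1.7). *Let $G$ be an edge-weighted $K_h$-minor-free graph and $\delta>0$. There is an ordered partition of its nodes into parts of diameter at most $\delta$ such that, for every $r>\delta$ and every part $U$,*

$$|W_r(U)|\le\binom{h-2+2\lceil4hr/\delta\rceil}{h-1}\Big(12+\frac{8r}{\delta}\Big)(h-1).$$

This theorem builds on the decomposition of Chang et al. (2024). We use it as a black box.

## 5. A Calibrated Surrogate for Minor-Free Graphs

We build the label code from one block for each distance scale $\rho$ and accuracy $\delta$. Call $\chi:\mathbb R_+\to[0,1]$ a *profile* if it is nondecreasing, 1-Lipschitz and constant on $[1,\infty)$. The next lemma supplies the blocks and underlies all our upper bounds.

**Lemma 3.** *Let $G$ be $K_h$-minor-free, $\rho>0$ and $\delta\in\{\frac12,\frac14,\dots\}$. There are $\Gamma=\Gamma(h,\delta)=\mathrm{poly}(1/\delta)$ and a map $b$ from $[n]$ to a Euclidean space with*

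$$\|b(y)\|\le1,\qquad\|b(y)-b(y')\|\le\min\{1,\ell(y,y')/\rho\},$$

*such that the following hold for every profile $\chi$.*

*(a) For every $S$ with $1\le|S|\le k$, there is a vector $a(S)$ with $\|a(S)\|\le\Gamma\sqrt k$ and*

$$|\langle a(S),b(y)\rangle-\chi(\ell(y,S)/\rho)|\le9k\delta\quad\text{for all }y.$$

*(b) There is a map $\bar a$ with $\|\bar a(z)\|\le\Gamma$, $\ \|\bar a(z)-\bar a(z')\|\le\Gamma\min\{1,\ell(z,z')/\rho\}$ and*

$$|\langle\bar a(z),b(y)\rangle-\chi(\ell(y,z)/\rho)|\le12\delta\quad\text{for all }y,z.$$

*Proof.* (Outline; full proofs of all results are in the supplement.) Take $\rho=1$.

1. Up to an error $O(\delta)$, the truncated distance from $y$ to $S$ is a minimum over routes through the parts weakly reachable from $S$.
2. Scan these parts in order and write the minimum in terms of the successive drops of its running value. Parts not weakly reachable from $y$ contribute little in total.
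3. The drop at a part $U$ can be replaced by one that depends only on the rounded distances from $y$ to the parts in $W_4(U)$. All drops have the same sign, so errors do not accumulate.
4. A VC-dimension bound shows that only $\mathrm{poly}(1/\delta)$ patterns of rounded distances occur. Indicators of these patterns, averaged over nearby labels, form $b$. $\square$

The predictor $\Upsilon^{\rm proj}$ projects $\mathbf u$ onto the convex hull of the code words. It then returns the smallest label that is Bayes optimal for some $\mathbf q$ with $\mu(\mathbf q)$ equal to the projection.

**Theorem 4.** *Every $K_h$-minor-free $G$ has a label code $\phi:[n]\to\mathbb R^{n-1}$ such that, for all $D$, all $\mathbf f$ and all $\epsilon\in(0,1]$,*

$$\mathbf R_D^\ell[\Upsilon^{\rm proj}\circ\mathbf f]\le\epsilon L_D^*+C\epsilon^{-c}\,\mathbf R_D^{\psi^\phi}[\mathbf f].$$

*Here $C$ and $c=O(h^2)$ depend only on $h$. Consequently, with $R=\mathbf R_D^{\psi^\phi}[\mathbf f]$,*

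$$\mathbf R_D^\ell[\Upsilon^{\rm proj}\circ\mathbf f]\le(1+C)\max\Big\{R,\ (L_D^*)^{\frac c{c+1}}R^{\frac1{c+1}}\Big\}.\tag{3}$$

Neither the code nor the predictor depends on $\epsilon$, so this surrogate is exactly calibrated. The number of labels, the degrees and the diameter do not appear in the bound.

Now let $\mathcal S$ be any family of nonempty sets of at most $k$ labels, with costs $\gamma:\mathcal S\to\mathbb R_+$. Predicting $S\in\mathcal S$ incurs the loss $\ell^{\mathcal S}(y,S)=\ell(y,S)+\gamma(S)$. Define $\Upsilon^{\mathcal S}$ like $\Upsilon^{\rm proj}$, using Bayes optimality for this loss.

**Theorem 5.** *For the code of Theorem 4, and all $k,\mathcal S,\gamma,D,\mathbf f$ and $\epsilon\in(0,1]$,*

$$\mathbf R_D^{\ell^{\mathcal S}}[\Upsilon^{\mathcal S}\circ\mathbf f]\le\epsilon\,\mathrm{diam}(G)+\mathrm{poly}(k/\epsilon)\,\mathbf R_D^{\psi^\phi}[\mathbf f].$$

Hence the allowed sets and their costs can be chosen after training.

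## 6. Signed-Code Algorithm

When $\epsilon$ is fixed in advance, both the code and the predictor become much smaller. Apply Theorem 1 with accuracy $\epsilon/8$ and put $\phi=F/\sqrt\Theta$. This is a label code.

> **Algorithm 1: Signed-Code Training**
>
> **Input:** examples $(x_1,y_1),\dots,(x_m,y_m)$; code $\phi:[n]\to\mathbb R^{2d}$.
>
> **for** $j=1,\dots,2d$: fit $f_j$ by least squares regression on $(x_i,\phi_j(y_i))_{i\le m}$.

> **Algorithm 2: Signed-Code Prediction**
>
> **Input:** instance $x$; model $\mathbf f=(f_1,\dots,f_{2d})$.
>
> **return** $\Upsilon^Q(\mathbf f(x))=\operatorname{argmin}_{z}Q(\mathbf f(x)-\phi(z))$.

**Theorem 6.** *Let $G$ be $K_h$-minor-free and $\epsilon\in(0,1]$. The code above has dimension at most $\mathrm{poly}(1/\epsilon)\log n$, and for all $D$ and $\mathbf f$,*

$$\mathbf E[\ell(Y,\Upsilon^Q(\mathbf f(X)))]\le(1+\epsilon)L_D^*+\mathrm{poly}(1/\epsilon)\,\mathbf R_D^{\psi^\phi}[\mathbf f].$$

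Neither the logarithm nor the factor $1+\epsilon$ can be removed.

**Proposition 7.** *(a) On the star with $n-1\ge2$ unit edges, suppose a label code in $\mathbb R^d$ and a predictor satisfy $\mathbf R^\ell_D\le\alpha L_D^*+C\,\mathbf R_D^{\psi^\phi}$ for all $D,\mathbf f$. Then $d\ge\log(n-1)/\log(1+\sqrt C)$.*

*(b) On an odd cycle with unit edges, every convex calibrated surrogate has dimension at least $n-1$.*

## 7. Necessity of an Excluded Minor

For the converse we allow arbitrary convex surrogates, of any dimension. Let $\mathcal G$ be a class of connected graphs. A *problem in $\mathcal G$* is a graph from $\mathcal G$ with positive edge lengths and diameter at most 1.

Call a convex surrogate *normalized* if some closed ball, of radius $r>0$ say, has two properties. It contains a minimizer of the conditional risk for every $\mathbf p$, and all subgradients of all $\psi(y,\cdot)$ on it have norm at most $4/r$. The product of the radius and the gradient norm is the quantity that enters the usual bounds for kernel methods and stochastic gradient descent (see Osokin et al., 2017). Every $\psi^\phi$ is normalized, using the unit ball around $\phi(1)$.

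**Theorem 8.** *The following are equivalent.*

*(a) For some $h$, every graph in $\mathcal G$ is $K_h$-minor-free.*

*(b) There is one function $\xi$ such that every problem in $\mathcal G$ has a normalized convex surrogate and a predictor with the excess risk transform (1).*

*(c) There is $\alpha\ge0$ such that (b) holds with $\alpha L_D^*$ added to the right side of (1).*

*(d) For every $\epsilon>0$ there is $m$ with the following property. Every problem in $\mathcal G$ has a rule that, given $m$ independent labels from any $\mathbf p$, predicts with expected regret at most $\epsilon$.*

Condition (d) involves neither convexity nor normalization. So on any class where some method can learn with a number of examples independent of the graph, least squares can too.

## 8. Conclusion

Excluding a minor is exactly the condition under which the graph-distance loss has convex surrogates with guarantees independent of the graph's size and edge lengths. Our results are theoretical, and the constants are large. On trees, the linear transform of Ramaswamy et al. (2015) has a better exponent than (3). We do not know whether Theorem 1 holds with $\epsilon=0$ and bounded $\Theta$ when the dimension is unrestricted. That would improve the exponent in (3) to $\frac12$.

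---

# Supplementary Material

## A. Additional Notation and Setup

Regrets are expectations of conditional regrets. It therefore suffices to prove the regret bounds in Theorems 4–6 for a fixed conditional distribution $\mathbf p$ and output $\mathbf u$. The conditional $\psi^\phi$-regret is $\|\mathbf u-\mu(\mathbf p)\|^2$. We write $L^*_{\mathbf p}=\min_zL_{\mathbf p}(z)$.

Sums over $\rho$ range over $\{2^j:j\in\mathbb Z\}$. Splitting the sum at $\rho=t$ gives

$$\sum_\rho\rho\min\{1,t^2/\rho^2\}\le4t\qquad(t\ge0).\tag{4}$$

Until Section B.6, $G$ is $K_h$-minor-free. For $\delta\le\frac12$, let $\mathcal P$ be the ordered partition of Theorem 2. Let $w=w(\delta)=O_h(\delta^{-h})$ be the bound of that theorem for $r=4$. Fix a node $o_U$ in each part $U$. We need two facts about reachability.

**(F1)** *If $U',U\in W_2(y)$ and $U'\preceq U$, then $U'\in W_4(U)$.*

Indeed, walk from $U$ back to $y$ and then on to $U'$. All parts visited are $\succeq U'$.

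**(F2)** *Let $\ell(y,s)\le1$, and let $U_s$ be the least part met by a fixed shortest path from $y$ to $s$. Then $U_s\in W_1(s)$ and*

$$\ell(s,o_{U_s})+\ell(o_{U_s},y)\le\ell(y,s)+2\delta.$$

*Moreover, every $U\in W_1(s)$ with $U\preceq U_s$ belongs to $W_2(y)$.*

The first two claims hold because the path meets $U_s$, which has diameter at most $\delta$, and meets no smaller part. For the last, follow the path from $y$ to $s$ and then the walk from $s$ to $U$.

The next lemma adapts an argument of Chepoi et al. (2007). Counting distance patterns by VC dimension follows Li & Parter (2019).

**Lemma 9.** *Given $J$ closed balls in $G$, the nodes realize at most $(J+1)^{h-1}$ patterns of membership in them.*

*Proof.* By the lemma of Sauer (1972), it suffices to show that no $h$ balls admit all $2^h$ patterns. Suppose that the balls with centers $o_i$ and radii $r_i$ do. Put $f_i(v)=\ell(v,o_i)-r_i$. Let $V_i$ be the set of nodes $v$ for which $i$ is the least index minimizing $f_i(v)$. A node lying only in ball $i$ belongs to $V_i$, so $V_i$ is nonempty.

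Along a shortest path towards $o_i$, the function $f_i$ decreases by the distance travelled, and no $f_j$ decreases by more. So such a path that starts in $V_i$ stays in $V_i$. Thus $V_i$ is connected and contains $o_i$.

For $i\ne j$, take a node lying in balls $i$ and $j$ only. It belongs to $V_i\cup V_j$, say to $V_i$. Along a shortest path from it to $o_j$, we have $f_j<f_l$ for all $l\notin\{i,j\}$. The path therefore stays in $V_i\cup V_j$, and some edge joins $V_i$ to $V_j$. The sets $V_i$ form a $K_h$ minor, a contradiction. $\square$

We also need a partition of unity. It comes from the standard sparse cover associated with weak reachability (compare Bourneuf & Pilipczuk, 2025, Lemma 1.8).

**Lemma 10.** *There are maps $\theta,\nu:[n]\to\mathbb R_+^{\mathcal P}$ with $\|\theta(y)\|_1=\|\nu(y)\|_2=1$ that are $(4w/\delta)$-Lipschitz in these respective norms. Their $U$-coordinates vanish unless $\ell(y,o_U)\le3\delta$.*

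*Proof.* Let $V_U=\{z:U\in W_{2\delta}(z)\}$. Every node lies in at most $w$ of these sets, and every node of $V_U$ is within $3\delta$ of $o_U$. Define

$$\sigma_U(y)=\min\{\delta,\ \ell(y,[n]\setminus V_U)\},$$

where the distance to the empty set is infinite. Each $\sigma_U$ is 1-Lipschitz and vanishes outside $V_U$. Hence $\|\sigma(y)-\sigma(y')\|_1\le2w\,\ell(y,y')$.

Let $U$ be the least part meeting the closed ball of radius $\delta$ about $y$. Every node of this ball reaches $U$, by way of $y$, along a walk of length at most $2\delta$ inside the ball. So the ball lies in $V_U$ and $\sigma_U(y)=\delta$.

Put $\theta=\sigma/\|\sigma\|_1$ and $\nu=\sigma/\|\sigma\|_2$. The Lipschitz bounds follow from $\big\|\frac x{\|x\|}-\frac{x'}{\|x'\|}\big\|\le\frac{2\|x-x'\|}{\|x\|}$, which holds in any norm. $\square$

## B. Proofs

We begin with Lemma 3, on which Theorem 1 depends.

### B.1. Proof of Lemma 3

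Rescale the edge lengths so that $\rho=1$.

**Step 1: Patterns.** For a part $U$, define the rounded distance and the pattern

$$t_U(y)=\min\{1,\ \delta\lceil\ell(y,o_U)/\delta\rceil\},\qquad\tau_U(y)=\big(t_{U'}(y)\big)_{U'\in W_4(U)}.$$

The pattern is determined by membership in the balls of radii $0,\delta,\dots,1-\delta$ about at most $w$ centers. By Lemma 9, each $\tau_U$ takes at most $T=(w/\delta+1)^{h-1}$ values.

Take orthonormal vectors $\mathbf e_0$ and $\mathbf e_{U,\tau}$, one for each part $U$ and each value $\tau$ of $\tau_U$. Put

$$b_0(y)=\mathbf e_0+\sum_{U\in W_2(y)}\mathbf e_{U,\tau_U(y)}.$$

Then $\|b_0(y)\|^2\le2w$, and $b_0$ depends on neither $\chi$ nor $S$.

**Step 2: Drops.** Fix $\chi$, $S$ and $y$. Let $Z=\bigcup_{s\in S}W_1(s)$, so that $|Z|\le kw$. For $U\in Z$, let $s(U)$ be a node nearest to $o_U$ among those $s\in S$ with $U\in W_1(s)$. Put

$$v_U=\chi\big(\ell(s(U),o_U)+t_U(y)\big).$$

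Either $t_U(y)\ge\ell(y,o_U)$, or $t_U(y)=1$ and $v_U=\chi(1)$. In both cases

$$v_U\ge\chi(\ell(y,s(U)))\ge\chi(\ell(y,S)).\tag{5}$$

For $s\in S$ with $\ell(y,s)\le1$, (F2) gives $U_s\in Z$ and

$$v_{U_s}\le\chi(\ell(y,s))+3\delta.\tag{6}$$

For $U\in Z$ and $\mathcal A\subseteq\mathcal P$, define the *drop*

$$I_U(\mathcal A)=\Big(\min\big(\{\chi(1)\}\cup\{v_{U'}:U'\in Z\cap\mathcal A,\ U'\prec U\}\big)-v_U\Big)_+.$$

It depends only on the members of $\mathcal A$ that precede $U$, and it cannot increase when $\mathcal A$ grows. For fixed $\mathcal A$, the drops are the decrements of a running minimum, so

$$\sum_{U\in Z\cap\mathcal A}I_U(\mathcal A)=\chi(1)-\min\big(\{\chi(1)\}\cup\{v_U:U\in Z\cap\mathcal A\}\big).\tag{7}$$

Let

$$\Sigma=\sum_{U\in Z\cap W_2(y)}I_U(W_4(U)).$$

We claim that

$$0\le\chi(1)-\Sigma-\chi(\ell(y,S))\le3(k+1)\delta.\tag{8}$$

*Left inequality.* By (F1), $I_U(W_4(U))\le I_U(W_2(y))$ for $U\in Z\cap W_2(y)$. Summing and using (7) and (5) gives $\Sigma\le\chi(1)-\chi(\ell(y,S))$.

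*Right inequality.* We have $I_U(W_4(U))\ge I_U(\mathcal P)$. Also

$$\sum_{U\in Z}I_U(\mathcal P)\ge\chi(1)-\chi(\ell(y,S))-3\delta.$$

This follows from (6) and (7) if $\ell(y,S)\le1$, and otherwise its right side is negative. It remains to show that the terms with $U\notin W_2(y)$ sum to at most $3k\delta$.

Fix $s\in S$. Consider the parts $U\in Z\setminus W_2(y)$ with $s(U)=s$ and $I_U(\mathcal P)>0$. For such a part, $\chi(\ell(y,s))\le v_U<\chi(1)$, so $\ell(y,s)<1$. Since $U\in W_1(s)\setminus W_2(y)$, (F2) gives $U_s\prec U$. Therefore

$$\big(v_U,\ v_U+I_U(\mathcal P)\big)\subseteq\big[\chi(\ell(y,s)),\ v_{U_s}\big].$$

The intervals on the left are disjoint for distinct $U$, being different decrements of one running minimum. By (6), their total length is at most $3\delta$. Summing over $s\in S$ proves (8).

**Step 3: Factorization.** Since $U\in W_4(U)$, the number $I_U(W_4(U))\in[0,1]$ depends on $y$ only through $\tau_U(y)$. Write it as $J_U(\tau_U(y))$, and put

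$$a_0(S)=\chi(1)\,\mathbf e_0-\sum_{U\in Z}\sum_\tau J_U(\tau)\,\mathbf e_{U,\tau}.$$

Then $\|a_0(S)\|^2\le2kwT$ and $\langle a_0(S),b_0(y)\rangle=\chi(1)-\Sigma$. By (8), this inner product is within $6k\delta$ of $\chi(\ell(y,S))$ for every $y$.

**Step 4: Smoothing.** Take $\theta$ from Lemma 10 and let $M=\sqrt{2w}\cdot4w/\delta$. Define

$$b(y)=\frac1M\sum_U\theta_U(y)\,b_0(o_U),\qquad a(S)=Ma_0(S),\qquad\bar a(z)=\sum_U\theta_U(z)\,a(\{o_U\}).$$

The map $b$ is 1-Lipschitz and has norm at most $\frac12$. With $\Gamma=32w^3\sqrt T/\delta^2$, the map $\bar a$ is $\Gamma$-Lipschitz and has norm at most $\Gamma/2$, and $\|a(S)\|\le\Gamma\sqrt k$.

Each of the two averages moves a label by at most $3\delta$, and so adds at most $3\delta$ to the error. This gives the errors $9k\delta$ in (a) and $12\delta$ in (b). Finally, $w=O_h(\delta^{-h})$ and $T=O_h(\delta^{1-h^2})$, so $\Gamma=\mathrm{poly}(1/\delta)$. $\square$

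### B.2. Proof of Theorem 1

We sum over scales in the manner of Assouad (1983). The error of Lemma 3 at scale $\rho$ does not vanish for pairs much closer than $\rho$, so its sum over scales would diverge. We suppress it with a cutoff whose Lipschitz constant does not depend on $\delta$.

**The cutoff.** For each $\rho$, apply Lemma 10 to the metric $\ell/\rho$ with the fixed accuracy $\frac1{16}$. This gives unit vectors $\nu_\rho(y)$ with nonnegative entries. They are $(\Lambda/\rho)$-Lipschitz in $y$, where $\Lambda=64\,w(\frac1{16})$ depends only on $h$. The function $\omega_\rho(y,z)=1-\langle\nu_\rho(y),\nu_\rho(z)\rangle$ satisfies

$$0\le\omega_\rho(y,z)\le\min\{1,\Lambda^2\ell(y,z)^2/\rho^2\}.$$

If $\ell(y,z)\ge\rho/2$, the two vectors have disjoint supports and $\omega_\rho(y,z)=1$.

**One scale.** Use the profile $\chi(t)=\min\{t,1\}-\min\{t,\frac12\}$. It vanishes on $[0,\frac12]$, and $\sum_\rho\rho\,\chi(t/\rho)=t$. Let $\delta$ be the largest power of two with $96\Lambda\delta\le\epsilon$. Take $\bar a_\rho$ and $b_\rho$ from Lemma 3(b), and put

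$$\kappa_\rho(y,z)=\langle\bar a_\rho(y),b_\rho(z)\rangle\,\omega_\rho(y,z).$$

Write $\ell=\ell(y,z)$. Since $\chi(\ell/\rho)\,\omega_\rho(y,z)=\chi(\ell/\rho)$,

$$|\kappa_\rho(y,z)-\chi(\ell/\rho)|\le12\delta\min\{1,\Lambda^2\ell^2/\rho^2\}.\tag{9}$$

Define

$$A_\rho(y)=\bar a_\rho(y)\otimes(1,\nu_\rho(y)),\qquad B_\rho(y)=b_\rho(y)\otimes(-1,\nu_\rho(y)).$$

Then $\langle A_\rho(y),B_\rho(z)\rangle=-\kappa_\rho(y,z)$, which is zero when $y=z$. Hence

$$\langle A_\rho(y)-A_\rho(z),\ B_\rho(y)-B_\rho(z)\rangle=\kappa_\rho(y,z)+\kappa_\rho(z,y).\tag{10}$$

Changing one tensor factor at a time shows that both differences in (10) have norm at most

$$\Gamma(\sqrt2+\Lambda)\min\{1,\ell/\rho\}\le2\Gamma\Lambda\min\{1,\ell/\rho\}.$$

**All scales.** In the Hilbert direct sum over scales, put

$$A(y)=\bigoplus_\rho\sqrt{\rho/2}\,\big(A_\rho(y)-A_\rho(1)\big),$$

and define $B$ likewise. By (4), these vectors are well defined and

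$$\|A(y)-A(z)\|^2,\ \|B(y)-B(z)\|^2\le8\Gamma^2\Lambda^2\ell.$$

By (9), (10) and (4),

$$\big|\langle A(y)-A(z),B(y)-B(z)\rangle-\ell\big|\le48\delta\Lambda\ell\le\epsilon\ell/2.$$

Put $F_0^\pm=(A\pm B)/2$. The difference of the two squared distances $\|F_0^\pm(y)-F_0^\pm(z)\|^2$ equals the inner product above. Their sum is at most $8\Gamma^2\Lambda^2\ell$.

**Dimension.** Any $n$ points in Hilbert space can be mapped to dimension $O(\eta^{-2}\log n)$ with all squared distances preserved within $1\pm\eta$ (Johnson & Lindenstrauss, 1984). Apply this separately to $F_0^+$ and $F_0^-$ with $\eta=\epsilon/(16\Gamma^2\Lambda^2)$, and call the resulting pair $F$. The additional error is at most $\epsilon\ell/2$. This proves (a), and (b) holds with $\Theta=16\Gamma^2\Lambda^2$. $\square$

### B.3. Proof of Theorem 4

**The code.** Let $b_{\rho,\delta}$ be the maps of Lemma 3, and put

$$\phi(y)=\bigoplus_{\delta\in\{1/2,1/4,\dots\}}\ \bigoplus_\rho\ \frac{\sqrt{\delta\rho}}2\,\big(b_{\rho,\delta}(y)-b_{\rho,\delta}(1)\big).$$

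By (4) and $\sum_\delta\delta=1$, this satisfies (2). Since $\phi(1)=0$, the code words lie in a subspace of dimension $n-1$, which we identify with $\mathbb R^{n-1}$.

**Stability.** Suppose $\|\mu(\mathbf p)-\mu(\mathbf q)\|\le t$. Looking at a single block gives

$$\Big\|\sum_y(p_y-q_y)\,b_{\rho,\delta}(y)\Big\|\le\frac{2t}{\sqrt{\delta\rho}}.$$

Apply Lemma 3(a) with $\chi(x)=\min\{x,1\}$. For every block $(\rho,\delta)$ and every $S$ with $1\le|S|\le k$,

$$\Big|\sum_y(p_y-q_y)\min\{\rho,\ell(y,S)\}\Big|\le18k\delta\rho+2\Gamma t\sqrt{k\rho/\delta}\le19k\delta\rho+\frac{\Gamma^2t^2}{\delta^2}.\tag{11}$$

**The regret.** Fix $\mathbf p$ and $\mathbf u$, and put $t=\|\mathbf u-\mu(\mathbf p)\|$. The prediction $z=\Upsilon^{\rm proj}(\mathbf u)$ is optimal for some $\mathbf q$ whose mean is the projection of $\mathbf u$. Projection onto a convex set is nonexpansive, so $\|\mu(\mathbf q)-\mu(\mathbf p)\|\le t$.

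Let $z^*$ be optimal for $\mathbf p$. We may assume $z\ne z^*$. Put

$$R=L_{\mathbf p}(z)-L_{\mathbf p}(z^*),\qquad s=L_{\mathbf p}(z)+L_{\mathbf p}(z^*)=2L^*_{\mathbf p}+R.$$

By the triangle inequality, $0<\ell(z,z^*)\le s$.

Choose the power of two $\rho\in[8s/\epsilon,16s/\epsilon)$ and the largest power of two $\delta\le\epsilon^2/8192$. Let $\beta=19\delta\rho+\Gamma^2t^2/\delta^2$. Write $L^\rho$ for risks under the truncated loss $\min\{\rho,\ell\}$. By (11), $|L^\rho_{\mathbf p}-L^\rho_{\mathbf q}|\le\beta$ at every label.

For either ordering $(z_1,z_2)$ of $z$ and $z^*$, and for every $y$,

$$(\ell(y,z_1)-\rho)_+-(\ell(y,z_2)-\rho)_+\le s\,\mathbf 1(\ell(y,z_1)>\rho)\le\frac s\rho\min\{\rho,\ell(y,z_1)\}.$$

Averaging under $\mathbf p$ in one order and under $\mathbf q$ in the other gives

$$R\le L^\rho_{\mathbf p}(z)-L^\rho_{\mathbf p}(z^*)+\frac s\rho L_{\mathbf p}(z),$$

$$0\le L_{\mathbf q}(z^*)-L_{\mathbf q}(z)\le L^\rho_{\mathbf q}(z^*)-L^\rho_{\mathbf q}(z)+\frac s\rho\big(L_{\mathbf p}(z^*)+\beta\big).$$

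Add these inequalities and use $s\le\rho$. Since $s^2/\rho\le\epsilon s/8$ and $57\delta\rho\le\epsilon s/8$,

$$R\le\frac{s^2}\rho+3\beta\le\frac{\epsilon s}4+\frac{3\Gamma^2t^2}{\delta^2}.$$

Substituting $s=2L^*_{\mathbf p}+R$ and rearranging yields $R\le\epsilon L^*_{\mathbf p}+4\Gamma^2t^2/\delta^2$. The coefficient of $t^2$ is $\mathrm{poly}(1/\epsilon)$ and does not depend on $\mathbf p$ or $\mathbf u$. Taking expectations proves the first bound of the theorem.

To obtain (3), take $\epsilon=1$ if $\mathbf R_D^{\psi^\phi}\ge L_D^*$. Otherwise take $\epsilon=(\mathbf R_D^{\psi^\phi}/L_D^*)^{1/(c+1)}$, or let $\epsilon\to0$ if the surrogate regret is zero. $\square$

### B.4. Proof of Theorem 5

Take $t$ and $\mathbf q$ as in Section B.3, with $\mathbf q$ now chosen by $\Upsilon^{\mathcal S}$. Choose the power of two $\rho\in[\mathrm{diam}(G),2\,\mathrm{diam}(G))$, so that truncation has no effect. By (11), the risks of any $S\in\mathcal S$ under $\mathbf p$ and $\mathbf q$ differ by at most $19k\delta\rho+\Gamma^2t^2/\delta^2$.

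A set that is optimal for $\mathbf q$ therefore has regret at most

$$76k\delta\,\mathrm{diam}(G)+2\Gamma^2t^2/\delta^2$$

under $\mathbf p$. Take the largest power of two $\delta\le\epsilon/(76k)$. $\square$

### B.5. Proof of Theorem 6

Let $z=\Upsilon^Q(\mathbf u)$, and define $t,z^*,R,s$ as in Section B.3. Write $\mu=\mu(\mathbf p)$. For a label $v$, put

$$\tilde L(v)=\Theta\sum_yp_y\,Q(\phi(y)-\phi(v)).$$

This equals $\Theta\,Q(\mu-\phi(v))$ plus a term independent of $v$. By Theorem 1(a), $|\tilde L(v)-L_{\mathbf p}(v)|\le\frac\epsilon8L_{\mathbf p}(v)$.

The function $\mathbf x\mapsto Q(\mathbf x-\phi(z))-Q(\mathbf x-\phi(z^*))$ is affine and is nonpositive at $\mathbf u$. By (2), its gradient has norm $2\|\phi(z)-\phi(z^*)\|\le2\sqrt s$. Its value at $\mu$ is therefore at most $2t\sqrt s$. Hence

$$R\le\frac{\epsilon s}8+2\Theta t\sqrt s\le\frac{\epsilon s}4+\frac{8\Theta^2t^2}\epsilon.$$

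Substituting $s=2L^*_{\mathbf p}+R$ gives $R\le\epsilon L^*_{\mathbf p}+11\Theta^2t^2/\epsilon$. Now take expectations. $\square$

### B.6. Proof of Proposition 7

(a) Take distinct leaves $y,y'$, and let $\mathbf u$ be the midpoint of their code words. The prediction at $\mathbf u$ is at distance at least 1 from one of the two leaves. The point mass on that leaf has zero Bayes risk, so $1\le C\|\phi(y)-\phi(y')\|^2/4$.

The open balls of radius $C^{-1/2}$ about the code words of the leaves are thus disjoint. By (2), they lie in the ball of radius $1+C^{-1/2}$ about the code word of the center. Comparing volumes gives $n-1\le(1+\sqrt C)^d$.

(b) We use Theorem 16 of Ramaswamy & Agarwal (2016). Let $z$ be optimal for a full-support distribution $\mathbf p$. Let $j$ be the dimension of the space of vectors $\mathbf v$ such that $\sum_yv_y=0$ and $z$ remains optimal for $\mathbf p\pm\eta\mathbf v$ for all small $\eta$. The theorem states that every convex calibrated surrogate has dimension at least $n-j-1$.

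Let $n=2r+1$ and let $\mathbf p$ be uniform, so that all predictions tie. For $\mathbf v$ as above, $\sum_yv_y\ell(y,z')$ must be the same for all $z'$. Its sum over $z'$ is zero, so it vanishes. With labels taken modulo $n$,

$$\ell(y,z'+r)+\ell(y,z'-r)+2\ell(y,z')=n-\mathbf 1(y=z').$$

Multiplying by $v_y$ and summing over $y$ gives $v_{z'}=0$. Hence $j=0$. $\square$

### B.7. Proof of Theorem 8

Since $L^*_D\le1$, inequality (3) shows that (a) implies (b). Clearly (b) implies (c).

For (a) $\Rightarrow$ (d), apply $\Upsilon^{\rm proj}$ to the average of the $m$ observed code words. By (2), the expected surrogate regret is at most $1/m$. Theorem 4 with accuracy $\epsilon/2$ then gives (d).

Now suppose (a) fails. We show that (c) and (d) fail.

**Simulating a metric.** Let $M$ be any metric on $[N]$ with diameter at most $\frac12$, and let $0<\eta\le\frac12$. Some $G\in\mathcal G$ has a $K_N$ minor. As $G$ is connected, we may enlarge the $N$ connected sets until they partition its nodes. Let $i(y)$ be the index of the set containing $y$.

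Give length $\eta/n$ to each edge within a set, and length $M(i,j)$ to each edge between sets $i$ and $j$. Then

$$M(i(y),i(z))\le\ell(y,z)\le M(i(y),i(z))+\eta,$$

so this is a problem in $\mathcal G$. We identify each point of $[N]$ with one node of its set.

**Failure of (c).** Fix $\lambda>0$ and an integer $J\ge1$. For some fixed degree, there are arbitrarily large connected regular graphs whose neighbor-averaging operator has norm at most $\lambda$ on functions of mean zero (Lubotzky et al., 1988). Take one on $[N]$, so large that every ball of radius $J$ contains at most $N/2$ nodes. Simulate the metric $M=\frac12\min\{1,\mathrm{dist}/J\}$ with $\eta=1/(2J)$.

Let $X$ be uniform on $[N]$, and let $Y$ be a uniform neighbor of $X$. Predicting $X$ shows that $L_D^*\le1/J$. Since $Y$ is uniform, every constant prediction has risk at least $\frac14$.

Let $\psi$ be normalized, with a ball of radius $r$. Let $\mathbf u$ in this ball minimize the risk under the uniform distribution on $[N]$. There are subgradients $\mathbf g_y\in\partial\psi(y,\mathbf u)$, $y\in[N]$, with mean zero and norms at most $4/r$. Let $\bar{\mathbf g}_x$ be their average over the neighbors of $x$. Applying the spectral bound to each coordinate gives $\mathbf E\|\bar{\mathbf g}_X\|\le4\lambda/r$.

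The conditional risk at $x$ has a minimizer in the same ball. By convexity, the conditional regret of $\mathbf u$ at $x$ is at most $2r\|\bar{\mathbf g}_x\|$. So the constant function $\mathbf f\equiv\mathbf u$ has $\mathbf R_D^\psi[\mathbf f]\le8\lambda$. Condition (c) would give

$$\frac14-\frac1J\le\frac\alpha J+\sup_{t\le8\lambda}\xi(t).$$

This is false for large $J$ and small $\lambda$.

**Failure of (d).** Fix $m\ge1$ and put $J=8m$. Take $2J$ base points, together with one point $z_T$ for each $J$-element set $T$ of base points. Put $M(z_T,y)=\frac14$ for $y\in T$, and let all other distances between distinct points be $\frac12$. Simulate this metric with $\eta=\frac1{32}$.

Draw $T$ uniformly, and let $\mathbf p$ be uniform on $T$. Then $L^*_{\mathbf p}\le\frac9{32}$.

Condition on the $m$ observed labels. A fresh label equals any given observed point with probability $1/J$, and any given unobserved base point with probability at most $1/(2J)$. It therefore lies in any given $J$-element set with probability at most $\frac12+\frac mJ=\frac58$.

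A prediction $z$ with $i(z)=z_{T'}$ thus has conditional expected loss at least $\frac12-\frac14\cdot\frac58=\frac{11}{32}$. If $i(z)$ is a base point, the conditional expected loss is at least $\frac12(1-\frac1J)>\frac{11}{32}$. So every rule has expected regret at least $\frac1{16}$ for some $T$, whatever the value of $m$. $\square$
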